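\documentclass[twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Counting Proof of the Lower Bound for Non-Adaptive Group Testing with Inhibitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-adaptive classification of $n$ items, of which $d$ are defectives and $r$ are inhibitors, is considered. A test is positive when it contains a defective and no inhibitor. For $d=o(r)$ and $r=o(n)$, Ganesan, Ebrahimi, Jaggi and Saligrama stated that vanishing error probability requires $\Omega(\frac{r^2}{d\log(r/d)}\log n)$ tests. Their proof optimizes the pool size and estimates the outcome entropy by Stirling's formula. We replace it by a short counting argument: once the defectives and half of the inhibitors are revealed, at most a $2d/r$ fraction of the tests, on average, can say anything about the other half. This gives $\Omega(\frac{r^2}{d}\log\frac nr)$ tests, which removes the factor $\log\frac rd$ and matches the known upper bound for $r\le n^{1-\Omega(1)}$. For nearly linear $r$, where the original proof does not yield the factor $\log n$, a supplementary argument shows that the right order at any fixed error probability is $\frac rd\min\{r\log n,n\}$. The stated bound is thereby proved whenever $r\log n=O(n\log\frac rd)$, and it is shown to be false otherwise.
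\end{abstract}

\section{Introduction}\label{sec1}

In group testing, which goes back to Dorfman \cite{Dor}, a few defective items are located in a large population by testing pools of items. A pooling design is non-adaptive if all its pools are fixed before any outcome is seen. Farach et al.\ \cite{FKKM} added a third type of item, the inhibitor, which forces every test containing it to be negative. The resulting model is called group testing with inhibitors (GTI). The Sample Classification Problem (SCP) asks for the type of every item, and the Defective Classification Problem (DCP) asks only for the defectives. This paper concerns the number of non-adaptive tests needed for SCP when errors are tolerated with small probability. Table \ref{tab1} compares the known bounds with ours.

\begin{table*}
\centering
\caption{Number of non-adaptive tests for SCP. Exact counts are written $r,d$, with $d=o(r)$, and upper bounds on them are written $R,D$. Except in the last row, all of these are at most $n^{1-\Omega(1)}$.}
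\label{tab1}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Known to the designer & Lower Bound & Upper Bound & Error\\
\hline
\cite{CCF} & $r,d$ & $\Omega(\frac{r^3}{\log r}\log n)$ & $O(r^3\log n)$ & Zero\\
\hline
\cite{GEJS} & $r,d$ & $\Omega(\frac{r^2}{d\log(r/d)}\log n)$ & $O(\frac{r^2}{d}\log n)$ & Vanishing\\
 & $R,D$ & $\Omega((\frac{R^2}{\log R}+D)\log n)$ & $O((R^2+D)\log n)$ & Vanishing\\
\hline
\textbf{This work} & $r,d$ & $\Omega(\frac{r^2}{d}\log n)$ & $O(\frac{r^2}{d}\log n)$ & Vanishing or fixed\\
 & $R,D$ & $\Omega((R^2+D)\log n)$ & & Vanishing or fixed\\
 & $r,d$, any $r=o(n)$ & $\Omega(\frac rd\min\{r\log n,n\})$ & $O(\frac rd\min\{r\log n,n\})$ & Fixed in $(0,1)$\\
\hline
\end{tabular}
\end{table*}

Zero-error designs for GTI have been studied through superimposed codes and related structures \cite{DeV,DMTV,ADB,CCF}. Ganesan, Ebrahimi, Jaggi and Saligrama \cite{GEJS} showed that allowing a vanishing error probability saves many tests: $O(\frac{r^2}{d}\log n)$ suffice when $d=o(r)$. Their main theorem \cite[Theorem 1]{GEJS} is the converse
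\begin{equation}\label{eq-old}
T=\Omega\left(\frac{r^2}{d\log\frac rd}\log n\right),\qquad d=o(r),\ r=o(n),
\end{equation}
on the number of tests $T$. The gap of $\log\frac rd$ is recorded again in \cite{GJS}, and we know of no later proof or improvement of (\ref{eq-old}).

The proof in \cite{GEJS} starts from Fano's inequality. It locates the pool size that maximizes the probability of a positive outcome by two monotonicity lemmas, treats very large pools separately, and evaluates the maximum by expanding a difference of binomial ratios with Stirling's formula. The proof given here uses one symmetry observation, Markov's inequality, and the fact that $L$ tests have at most $2^L$ outcomes. It involves no pool sizes, entropies or asymptotic expansions.

The factor $\log n$ in (\ref{eq-old}) needs a comment. In \cite{GEJS} it comes from $\log\big[\binom nd\binom{n-d}r\big]$, which is of order $r\log\frac nr$. That argument therefore gives (\ref{eq-old}) with $\log\frac nr$ in place of $\log n$. The two agree in order for $r\le n^{1-\Omega(1)}$, but not for $r=n^{1-o(1)}$. We settle the latter range as well.

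Several ingredients have precedents. The closest is the $\Omega(m^2\log n)$ bound of Abasi and Bshouty \cite{AB} for learning a graph with $m$ edges non-adaptively. They use half of the edges of a star to make most queries useless, and then apply Markov's inequality and the group testing bound to the other half. Our proof carries this pattern over to GTI, with Lemma \ref{lem-live} supplying the fraction $2d/r$. Fixing some columns and keeping only the rows that show a given pattern on them is also a known device for cover-free codes \cite{Leb}. Revealing part of the unknown set is standard in information theoretic converses \cite{AS}, and is used for a related inhibitor model in \cite{GJS}.

The results are arranged as follows.
\begin{itemize}
\item Section \ref{sec4} gives two pooling designs. They show how large a lower bound can be, and are not used in proving any lower bound.
\item Section \ref{sec5} contains the new proof, which consists of Lemma \ref{lem-live} and Theorem \ref{thm-main}. It replaces the whole converse argument of \cite{GEJS}, and improves what that argument yields by a factor $\log\frac rd$ throughout the regime.
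\item Section \ref{subsec-dense} treats $r=n^{1-o(1)}$, and proves (\ref{eq-old}) as printed for all parameters for which it is true.
\item Section \ref{sec6} closes the corresponding gap when only upper bounds on $r$ and $d$ are available.
\end{itemize}

{\em Notation:} We write $\log$ and $\ln$ for the binary and natural logarithms. Asymptotic statements refer to $n\to\infty$, with $r$ and $d$ depending on $n$. A pool {\em meets} a set if they share an item, and {\em misses} it otherwise.

\section{Model}\label{sec2}

Let $d,r\ge1$ and $n>d+r$. The defectives $\mathcal D$ and the inhibitors $\mathcal I$ form a uniformly random pair of disjoint subsets of $\{1,\dots,n\}$ of sizes $d$ and $r$. All other items are normal. A design is a list of $T$ pools, and a test is positive iff its pool meets $\mathcal D$ and misses $\mathcal I$. A decoder maps the outcomes to an estimate of $(\mathcal D,\mathcal I)$, which is wrong with probability $P_e$. This is the average error criterion of the converse in \cite{GEJS}.

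In the lower bounds the design and the decoder are taken to be deterministic. Nothing is lost, since the random choices of a randomized scheme can be fixed so that $P_e$ does not increase.

\section{Review of the Counting Bound}\label{sec3}

In classical group testing, a uniformly random $k$-subset $K$ of $N$ items is hidden, and each of $L$ tests reports whether its pool meets $K$. For each outcome vector, a decoder is correct on at most one $K$ that produces it. There are at most $2^L$ outcome vectors, so
\begin{equation}\label{eq-count}
\Pr\{\text{$K$ is recovered}\}\le\frac{2^L}{\binom Nk}\le 2^L\left(\frac kN\right)^k .
\end{equation}
This is the usual counting bound; see \cite{AJS}.

\section{Pooling Designs and Decoding Algorithm}\label{sec4}

A {\em random pool} contains each item independently with probability $p=\frac1{r+d+1}$. Design A consists of $T$ independent random pools, as in \cite{GEJS}. Design B draws independent random pools $Q_1,\dots,Q_m$ and tests $\{j\},Q_1\cup\{j\},\dots,Q_m\cup\{j\}$ for every item $j$. Parallel copies attached to random pools are used in a similar way in \cite{BS}. Both designs are decoded as follows.
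\begin{enumerate}
\item Items that lie in no positive test are declared inhibitors.
\item Items that lie in a negative test with no declared inhibitor are declared normal.
\item The remaining items are declared defective.
\end{enumerate}
The first step is the inhibitor rule of \cite{GEJS}, and the second is the classical elimination rule \cite{CCJS}.

\begin{proposition}\label{prop-ub}
Let $d\le r$ and $0<\epsilon<1$. Error probability at most $\epsilon$ is attained by Design A with $O(\frac{r^2}{d}\log\frac n\epsilon)$ tests, and by Design B with $O(\frac{nr}{d}\log\frac2\epsilon)$ tests.
\end{proposition}
\begin{IEEEproof}
The decoder is correct if (a) every non-inhibitor lies in a positive test, and (b) every normal item lies in a pool of normal items only. Since $(1-p)^{r+d}\ge1/e$, a random pool is positive with probability at least
\[
dp(1-p)^{r+d-1}\ge a\triangleq dp/e .
\]
It contains only normal items with probability at least $1/e\ge a$.

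In Design A, a given test therefore meets requirement (a) for a given non-inhibitor with probability at least $pa$. The same holds for (b) and a given normal item. Hence $P_e\le2ne^{-paT}$.

In Design B, the individual tests ensure (b), and (a) holds as soon as one $Q_i$ is positive. Hence $P_e\le e^{-am}$, with $n(m+1)$ tests. Both claims follow from $p=\Theta(1/r)$ and $a=\Theta(d/r)$.
\end{IEEEproof}

\section{Lower Bound for Non-Adaptive Designs}\label{sec5}

Split the inhibitors at random into a set $\mathcal I_1$ of size $\lfloor r/2\rfloor$ and a set $\mathcal I_2$ of size $k=\lceil r/2\rceil$. Call a test {\em live} if its pool meets $\mathcal D$ and misses $\mathcal I_1$, and let $L$ be the number of live tests.

\begin{lemma}\label{lem-live}
Every test is live with probability at most $2d/r$. Hence $\mathbb E[L]\le2dT/r$.
\end{lemma}
\begin{IEEEproof}
Condition on $U=\mathcal D\cup\mathcal I_1$, so that $\mathcal D$ is a uniform $d$-subset of $U$. If the pool misses $U$, the test is not live. Otherwise, fix one item that the pool shares with $U$. The test can be live only if this item is defective, which has probability $d/|U|\le2d/r$.
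\end{IEEEproof}

\begin{theorem}\label{thm-main}
Let $\rho=\frac{n-d}{r}$. Every non-adaptive design for SCP satisfies
\begin{equation}\label{eq-main}
T\ge\left(1-P_e-\rho^{-r/4}\right)\frac{r^2}{8d}\log\rho .
\end{equation}
In particular, $T=\Omega(\frac{r^2}{d}\log\frac nr)$ whenever $d,r=o(n)$ and $P_e$ is bounded away from one.
\end{theorem}
\begin{IEEEproof}
Condition on $(\mathcal D,\mathcal I_1)$. Then $\mathcal I_2$ is a uniform $k$-subset of the other $N=n-d-\lfloor r/2\rfloor$ items. A test that is not live is negative regardless of $\mathcal I_2$, and a live test reports whether its pool meets $\mathcal I_2$. So the decoder has to solve a classical problem with $L$ tests. Since
\[
\frac Nk=\frac{n-d-\lfloor r/2\rfloor}{r-\lfloor r/2\rfloor}\ge\rho>1,
\]
it succeeds with probability at most $2^L\rho^{-r/2}$, by (\ref{eq-count}). Now average over $(\mathcal D,\mathcal I_1)$ and put $\ell=\frac r4\log\rho$. Lemma \ref{lem-live} and Markov's inequality give
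\[
1-P_e\le\Pr\{L>\ell\}+2^\ell\rho^{-r/2}\le\frac{2dT}{r\ell}+\rho^{-r/4},
\]
which rearranges to (\ref{eq-main}).
\end{IEEEproof}

This completes the new proof. For $r\le n^{1-\Omega(1)}$ it gives (\ref{eq-old}) without the factor $\log\frac rd$, so the design of \cite{GEJS} is order optimal there.

\begin{remark}
The proof of Lemma \ref{lem-live}, with $\mathcal I$ in place of $\mathcal I_1$, shows that any test is positive with probability at most $d/(d+r)$. For $d=o(r)$, an outcome thus has entropy $O(\frac dr\log\frac rd)$. This is the estimate for which \cite{GEJS} optimizes the pool size, and on which its bound for DCP also rests. For SCP it loses a logarithm because it pays for describing which tests are live. The conditioning above supplies that information for free.
\end{remark}

\subsection{Nearly Linear Number of Inhibitors}\label{subsec-dense}

When $r=n^{1-o(1)}$ the reduction stays the same, but (\ref{eq-count}) is no longer tight for the classical problem. We use the next lemma instead. It is a weak form of a result of Bay, Price and Scarlett \cite[Corollary 2.1]{BPS}, which builds on \cite{Ald,CGHL}. To keep the paper self-contained we give a shortened version of their argument, with no attention to constants.

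The only outside fact needed is Harris' inequality \cite{Har}: if a random set contains each item independently, and each of the events $A_1,\dots,A_t$ is preserved under adding items, then $\Pr\{\bigcap_iA_i\}\ge\prod_i\Pr\{A_i\}$.

\begin{lemma}\label{lem-dense}
Let $N\to\infty$ and $N^{4/5}\le k=o(N)$. In the classical problem with $L\le\frac1{64}\min\{k\ln N,N\}$ non-adaptive tests, the probability of recovering $K$ is $o(1)$, uniformly over designs and decoders.
\end{lemma}
\begin{IEEEproof}
Call a member $j$ of a set {\em disguised} if every pool containing $j$ contains another member of the set. Let $S$ contain each item independently with probability $q=\frac k{2N}$. We first show that $S$ has a disguised member with probability $1-o(1)$.

Call a pool {\em large} if it has more than $g=\lceil\frac3q\ln N\rceil$ items, and {\em small} otherwise. With probability at least $1-LNe^{-qg}\ge1-\frac1N$, the set $S$ meets $P\setminus\{j\}$ for every large pool $P$ and every item $j$. So it is enough to disguise an item in the small pools.

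Let $V$ be any set of at least $N/2$ items. Intersect each small pool with $V$, call the resulting sets {\em traces}, and put
\[
w(j)=\sum_{\text{traces }Q\ni j}\frac1{|Q|},\qquad j\in V.
\]
These weights sum to at most $L$, and at most $L\le N/4$ items form a trace on their own. Hence some $j\in V$ lies in no trace of size one and has $w(j)\le4L/N\le1$. This item lies in at most $g$ traces, so the union $\Gamma$ of $\{j\}$ and these traces has at most $g^2$ items.

Let $E$ be the event that $j\in S$ and that $S$ meets $Q\setminus\{j\}$ for every trace $Q\ni j$. It depends only on $S\cap\Gamma$. We have $|Q|-1\ge|Q|/2$, and $1-e^{-x}\ge\frac x{1+x}\ge e^{-1/x}$ for $x>0$. Harris' inequality therefore gives
\begin{align*}
\Pr\{E\}&\ge q\prod_{Q\ni j}\left(1-e^{-q|Q|/2}\right)\ge qe^{-2w(j)/q}\\
&\ge qe^{-16L/k}\ge qN^{-1/4}.
\end{align*}

Start with $V$ equal to all $N$ items, and repeatedly choose $j$ and delete $\Gamma$ from $V$ while $|V|\ge N/2$. This produces at least $N/(2g^2)$ events $E$. They are independent because their sets $\Gamma$ are disjoint. Since $q\ge\frac12N^{-1/5}$, the probability that none occurs is at most
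\[
\exp\left(-\frac{qN^{3/4}}{2g^2}\right)=\exp\left(-\Omega\left(\frac{N^{3/20}}{\ln^2N}\right)\right)=o(1).
\]
Thus $S$ has a disguised member with probability $1-o(1)$.

By Chebyshev's inequality, $|S|\le k$ with probability at least $1-2/k$. In that case extend $S$ uniformly at random to a $k$-set $K$, and otherwise draw a uniform $K$ afresh. By symmetry $K$ is uniform, and it has a disguised member with probability $1-o(1)$. Deleting that member changes no outcome. The outcome vector is then one of the at most $\binom N{k-1}$ vectors produced by $(k-1)$-sets, and for each of these the decoder is correct on at most one $K$. Its success probability is therefore at most
\[
o(1)+\frac{\binom N{k-1}}{\binom Nk}=o(1)+\frac k{N-k+1}=o(1).
\]
\end{IEEEproof}

\begin{theorem}\label{thm-all}
Let $d\le r=o(n)$. Every non-adaptive design for SCP with $P_e$ bounded away from one satisfies
\[
T=\Omega\left(\frac rd\min\{r\log n,\,n\}\right).
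\]
This order is attained for every fixed target error probability in $(0,1)$.
\end{theorem}
\begin{IEEEproof}
If $r\le2n^{4/5}$, then $\log\rho=\Omega(\log n)$ and Theorem \ref{thm-main} applies. Otherwise, the classical problem in the proof of Theorem \ref{thm-main} has $N=(1-o(1))n$ and $N^{4/5}\le k=o(N)$. Repeat that proof with Lemma \ref{lem-dense} in place of (\ref{eq-count}) and with $\ell=\frac1{64}\min\{k\ln N,N\}$. It gives $1-P_e\le\frac{2dT}{r\ell}+o(1)$, which is the lower bound. The last claim follows from Proposition \ref{prop-ub}.
\end{IEEEproof}

We can now say exactly when (\ref{eq-old}) holds as printed.

\begin{corollary}\label{cor}
Let $d=o(r)$ and $r=o(n)$. The bound (\ref{eq-old}) holds for all non-adaptive designs with $P_e\to0$ if and only if $r\log n=O(n\log\frac rd)$. In particular, it holds whenever $r=O(n/\log n)$.
\end{corollary}
\begin{IEEEproof}
Put $\lambda=\frac{r\log n}{n\log(r/d)}$. The expression in (\ref{eq-old}) equals $B=\lambda\frac{nr}d$, and $B\le\frac{r^2}d\log n$ for large $n$. If $\lambda$ is bounded, Theorem \ref{thm-all} gives $T=\Omega(B)$.

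Otherwise $\lambda\to\infty$ along a subsequence. On it, Design B with $\epsilon=1/\lambda$ uses $O(\frac{nr}d\log\lambda)=o(B)$ tests. Taking Design A with $\epsilon=1/n$ for all other $n$ gives a sequence of designs with $P_e\to0$ that violates (\ref{eq-old}).
\end{IEEEproof}

For example, take $r=\lfloor n/\sqrt{\log n}\rfloor$ and $d=\lfloor n/\log n\rfloor$. Then (\ref{eq-old}) would require $\Omega(n\log n/\log\log n)$ tests, while $O(n\sqrt{\log n}\,\log\log n)$ suffice.

\section{GTI when Only Upper Bounds on $r$ and $d$ are Known}\label{sec6}

Suppose now that a single design and decoder must have error probability at most $\epsilon$ for every $0\le r\le R$ and $1\le d\le D$. A design with $O((R^2+D)\log n)$ tests is given in \cite{GEJS}, together with a lower bound in which $R^2$ is divided by $\log R$. Theorem \ref{thm-main} removes this factor too.

\begin{proposition}
Fix $\epsilon<1$ and $\gamma>0$, and let $1\le R,D\le n^{1-\gamma}$. Every non-adaptive design for SCP in this setting has $T=\Omega((R^2+D)\log n)$.
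\end{proposition}
\begin{IEEEproof}
Theorem \ref{thm-main} with $(r,d)=(R,1)$ gives $T=\Omega(R^2\log n)$. The case $(r,d)=(0,D)$ is classical group testing, for which (\ref{eq-count}) gives $T=\Omega(D\log n)$.
\end{IEEEproof}

\section{Conclusion}

Revealing the defectives and half of the inhibitors turns a GTI design with $T$ tests into a classical design with at most $2dT/r$ tests on average. The lower bound for SCP then follows by counting, and the logarithmic gaps for SCP left in \cite{GEJS} disappear. The same reduction determines the order of the number of tests at fixed error probability for all $d\le r=o(n)$. The best constant for SCP, and the gap of $\log\frac rd$ for DCP, are not settled here.

\end{document}
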